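# Sharp limits on the number of strata in clustering by pairwise L1 regularized empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**
Pairwise $L_1$ regularized empirical likelihood groups $m$ strata of size $n$ according to their means. We ask how large $m$ can be if some tuning parameter is to recover the clusters and their order. The clusters have fixed means and proportions, the variances are finite, $m\to\infty$ and $\log m=o(n)$. With unit weights, the tuning parameter has a lower limit of Gaussian type and an upper limit set by a single extreme observation. Both are sharp under additional tail conditions. Suppose that a cluster lying strictly on one side of the median has a Pareto-type tail of index $\alpha>2$ pointing toward the median, and that no tail is heavier. Then the critical number of strata has order $n^{\alpha/2-1}(\log n)^{-\alpha/2}$, whereas for least squares it has order $n^{\alpha-1}$. The limiting probability of recovery is obtained explicitly. For the corresponding Weibull-type tails of shape $\beta$, the critical value of $\log m$ is an explicit multiple of $n^{\beta/(2+\beta)}$. Two equal clusters with Pareto-type tails are exceptional and have critical order $n^{\alpha-2}$. Under Pareto-type tails, adaptive weights give recovery for all $m=o(n^{\alpha-1})$.

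**Keywords** Clustering · Empirical likelihood · Exact recovery · Heavy tails · Pairwise L1 regularization

## 1 Introduction

Nong and Ng (2021) combined the pairwise $L_1$ penalty with the empirical likelihood of Owen (1988) to cluster $m$ strata by their means. Empirical likelihood was chosen for robustness, and applications such as microarray data have $m$ much larger than the stratum size $n$. This paper asks how many strata the method can classify correctly, and whether it can handle more of them than least squares applied to the sample means.

The answer depends on a mechanism that least squares does not have. With unit weights, the penalty pulls every stratum toward the median of the fitted means. A stratum resists an upward pull through the slope of its log empirical likelihood. This slope cannot exceed $n$ divided by the distance to the largest observation, because probability can be moved onto that observation at little cost. One large observation can therefore detach a stratum from its cluster even when its sample mean is accurate. To prevent this, the tuning parameter must be small. To fuse the strata within a cluster, it must be large. We identify both limits, with their constants, and find when they cross.

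The outcome depends strongly on the cluster sizes. Consider two clusters with centered Pareto errors of index $\alpha>2$. The critical number of strata has order $n^{\alpha/2-1}(\log n)^{-\alpha/2}$ if the lower cluster is the smaller one, and order $n^{\alpha-2}$ if the sizes are equal. If the lower cluster is the larger one, every $m$ with $\log m=o(n^{1-2/\alpha})$ is allowed. For least squares the critical order is $n^{\alpha-1}$ in all three cases.

The closest earlier result is Theorem 1 of Nong and Ng (2021). It gives sufficient conditions in terms of an implicitly defined sequence and does not determine the admissible growth of $m$. For squared loss, sufficient conditions for recovery are given by Panahi et al. (2017) and Sun et al. (2021). The structure of the solutions is studied by Hoefling (2010), Chiquet et al. (2017), Radchenko and Mukherjee (2017) and Dunlap and Mourrat (2021), and Lemma 1 below is the optimality condition familiar from that literature. Adaptive weights go back to Zou (2006) and, for pairwise differences, to Bondell and Reich (2009). To our knowledge, no necessary condition on $m$ was known for the empirical likelihood estimator.

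For a single sample, the bound on the slope is classical, since it only expresses the positivity of the weights (Owen 2001). Gupta et al. (2026) bound the empirical likelihood ratio in terms of the largest observation, and Van Parys and Zwart (2025) study the deviations of the associated one-sided confidence bound under heavy tails. Our deviation bounds for the slope follow the exponential-moment method of Catoni (2012) and are analogous to the self-normalized moderate deviations of Shao (1997).

Section 2 describes the estimator. Section 3 contains the consistency theory, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Strata-mean clustering via regularized empirical likelihood

### 2.1 The estimator

Stratum $i$ has observations $x_{i1},\dots,x_{in}$ with sample mean $\bar x_i$. Put
$$
L_i(\mu)=-\frac1n\max\Big\{\sum_k\log(np_k):\ p_k>0,\ \sum_kp_k=1,\ \sum_kp_kx_{ik}=\mu\Big\},
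$$
with $L_i(\mu)=\infty$ if the constraints cannot be met. The estimator $\hat\mu$ of Nong and Ng (2021) minimizes
$$
\sum_{i=1}^mL_i(\mu_i)+\frac{\tau}{m}\sum_{i<j}w_{ij}|\mu_i-\mu_j|. \tag{1}
$$
Their tuning parameter is $\lambda=n\tau/m$. They propose the *unit weights* $w_{ij}=1$ and the *adaptive weights* $w_{ij}=|\bar x_i-\bar x_j|^{-2}$. We use unit weights unless stated otherwise. By *least squares* we mean (1) with unit weights and $L_i(\mu)=(\mu-\bar x_i)^2/2$.

### 2.2 Scores and tilted means

Fix a stratum whose observations are not all equal, and drop the index $i$. Define
$$
\Psi(\mu,g)=\frac1n\sum_k\frac{\mu-x_k}{1+g(\mu-x_k)}.
$$
Call $(\mu,g)$ *admissible* if all the denominators are positive. On admissible pairs, $\Psi$ increases in $\mu$ and decreases in $g$.

For $\min x_k<\mu<\max x_k$, the *score* $g(\mu)=L'(\mu)$ is the unique admissible root of $\Psi(\mu,g)=0$ (Owen 2001, Sect. 2.9). It increases continuously and strictly from $-\infty$ to $\infty$, and we set it equal to $\pm\infty$ outside this interval. In particular, (1) has a unique minimizer.

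The inverse $T$ of the score is called the *tilted mean*. It satisfies $T(0)=\bar x$, and monotonicity and admissibility give
$$
\operatorname{sgn}\{\mu-T(g)\}=\operatorname{sgn}\Psi(\mu,g)\quad\text{for admissible }(\mu,g), \tag{2}
$$
$$
T(g)>\max_kx_k-1/g\quad\text{for }g>0. \tag{3}
$$

## 3 Consistency theory

The strata form clusters $C_1,\dots,C_c$ of sizes $m_s=\pi_sm$, with means $\nu_1<\dots<\nu_c$. For $i\in C_s$, write $\mu_i^0=\nu_s$ and $x_{ik}=\nu_s+\xi_{ik}$. The following conditions are assumed throughout, and limits are taken as $n\to\infty$.

(A1) The errors are independent. Those in $C_s$ are copies of a variable $\xi^{(s)}$ with a continuous distribution, mean zero and variance $\sigma_s^2\in(0,\infty)$. The distributions, $c$, $\nu_s$ and $\pi_s>0$ do not depend on $n$.

(A2) $m\to\infty$ and $\log m=o(n)$.

Let $\mathcal R(\tau)$ be the event that $\operatorname{sgn}(\hat\mu_i-\hat\mu_j)=\operatorname{sgn}(\mu_i^0-\mu_j^0)$ for all $i,j$. Let $\mathcal R$ be the event that $\mathcal R(\tau)$ holds for some $\tau>0$. When $\mathcal R$ fails, no rule for choosing the tuning parameter can succeed.

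Define
$$
a_0=1,\qquad a_s=1-2(\pi_1+\dots+\pi_s),\qquad \rho=\min_s\pi_s\sigma_s,\qquad u=\sqrt{\frac{2\log m}{n}},\qquad \tau_*=\frac u\rho .
$$
Let $M_s^+$ and $M_s^-$ be the largest positive part and the largest negative part among the $m_sn$ errors in $C_s$, and put
$$
W=\max_s\max\{a_sM_s^+,\ -a_{s-1}M_s^-,\ 0\}.
$$
Thus $W$ involves the right tails of the clusters strictly below the median and the left tails of those strictly above it.

### 3.1 The range of the tuning parameter

Two further conditions on a sequence $\tau=\tau_n$ are used for sufficiency only.

(A3) $nP(\tau|\xi^{(s)}|>\eta)\to0$ for every $\eta>0$ and every $s$.

(A4) If $a_s=0$ for some $s$, then $\tau(M_s^++M_{s+1}^-)=O_p(1)$.

Condition (A3) concerns a single stratum. Condition (A4) is void unless the clusters split exactly in half.

**Theorem 1** *Fix $\epsilon\in(0,1)$.*

(i) *With probability going to one, $\mathcal R(\tau)$ fails for all $\tau\le(1-\epsilon)\tau_*$.*

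(ii) *There is a constant $K$ such that, with probability going to one, every $\tau$ with $\tau(W-K)\ge1$ produces a pair with $\mu_i^0<\mu_j^0$ and $\hat\mu_i\ge\hat\mu_j$.*

(iii) *Let $\tau\to0$ be nonrandom, satisfy (A3) and (A4), and have $\tau\ge(1+\epsilon)\tau_*$. Then*
$$
P\{\tau W\le1-\epsilon\ \text{ and }\ \mathcal R(\tau)\text{ fails}\}\to0 .
$$

In short, $\tau$ must lie between $\tau_*$ and $1/W$. Since $\tau_*\to0$, the theorem gives, for every $\epsilon\in(0,1)$,
$$
P(\tau_*W\le1-\epsilon)-o(1)\ \le\ P(\mathcal R)\ \le\ P(\tau_*W\le1+\epsilon)+o(1). \tag{4}
$$
The upper bound needs only (A1) and (A2). The lower bound holds when $\tau=u$ satisfies (A3) and (A4).

**Remark 1** If all clusters have the same error distribution, the probability that some $\tau$ gives the correct partition in a wrong order goes to zero. The negative results for unit weights in the one-population case then apply to the partition alone.

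**Remark 2** In the present scaling, Nong and Ng (2021) require $u_n/\sqrt n\ll\tau\ll1$, where $u_n$ bounds the Lagrange multipliers and their derivatives. This range is not sufficient if $u_n$ is given the Gaussian extreme-value order $\sqrt{\log m}$. For three equal Gaussian clusters with $m=3n$, the choice $\tau=1/\log\log n$ lies in the range but fails by part (ii).

### 3.2 The critical number of strata

Consider two classes of tails, with limits taken as $x\to\infty$.

(P) For some $\alpha>2$ and all $s$, $\ x^\alpha P(\pm\xi^{(s)}>x)\to A_s^\pm\in[0,\infty)$.

(E) For some $\beta>0$ and all $s$, $\ -x^{-\beta}\log P(\pm\xi^{(s)}>x)\to B_s^\pm\in(0,\infty]$.

**Corollary 1** *Assume (P) and*
$$
\Gamma=\sum_s\pi_s\{A_s^+(a_s)_+^\alpha+A_s^-(a_{s-1})_-^\alpha\}>0 .
$$
*If $m(2\log m)^{\alpha/2}n^{1-\alpha/2}\to z\in[0,\infty]$, then $P(\mathcal R)\to\exp(-\Gamma z/\rho^\alpha)$.*

**Corollary 2** *Assume (E) and*
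$$
\omega=\max_s\max\{(a_s)_+(B_s^+)^{-1/\beta},\ (a_{s-1})_-(B_s^-)^{-1/\beta}\}>0 .
$$
*Put $z_*=\{\rho^2/(2\omega^2)\}^{\beta/(2+\beta)}$, and suppose that $n^{-\beta/(2+\beta)}\log m\to z\in[0,\infty]$. Then $P(\mathcal R)\to1$ if $z<z_*$, and $P(\mathcal R)\to0$ if $z>z_*$.*

In the two-population problem, each stratum contains $n$ observations from each of two independent populations, and $\mu_i$ is the second mean minus the first. The loss in (1) becomes $L_i(\mu)=\min_y\{L_i^{(1)}(y)+L_i^{(2)}(y+\mu)\}$. Write $\xi_{ik}$ for the errors of the second population and $-\xi'_{ik}$ for those of the first.

**Theorem 2** *Suppose that both arrays $\xi$ and $\xi'$ satisfy (A1). Let $\sigma_s^2$ be the sum of their variances, take the maxima $M_s^\pm$ over both arrays, and require (A3) of both. Then Theorem 1 holds for the two-population problem.*

For two equal clusters, $W=0$ and the mechanism changes. A stratum is then detached when its sample mean passes the fitted value of its cluster.

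**Theorem 3** *In the one-population problem, let $c=2$ and $\pi_1=\pi_2$. Assume (P) with $A_1^++A_2^->0$. Then $P(\mathcal R)\to1$ if $m/n^{\alpha-2}\to0$, and $P(\mathcal R)\to0$ if $m/n^{\alpha-2}\to\infty$.*

### 3.3 Least squares and adaptive weights

Return to one population, and let $c\ge2$. Put $D=\max_i|\bar x_i-\mu_i^0|$ and $\Delta=\min_s(\nu_{s+1}-\nu_s)$.

**Theorem 4**

(i) *If $D\to0$ in probability, least squares satisfies $P\{\mathcal R(\tau)\}\to1$ for each fixed $\tau\in(0,\Delta)$.*

(ii) *If $D\to0$ in probability, empirical likelihood with adaptive weights satisfies $P\{\mathcal R(\tau)\}\to1$ for every nonrandom $\tau\to0$ that satisfies (A3) and $\tau\ge u$.*

(iii) *Assume (P). If $m=o(n^{\alpha-1})$, then (i) applies, and (ii) applies with $\tau=u$. If $m/n^{\alpha-1}\to\infty$, and $A_s^+>0$ for some $s<c$ or $A_s^->0$ for some $s>1$, then $P(\mathcal R)\to0$ for least squares.*

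Part (i) is essentially known (Panahi et al. 2017; Sun et al. 2021) and is included for comparison. Under (E) with $\beta\ge1$, Chernoff's bound gives $D\to0$ whenever $\log m=o(n)$.

## 4 Examples

**Example 1** Take two clusters with centered Pareto errors of index $\alpha>2$. These errors are bounded below. The results of Section 3 give the following.

| Method | Design | Number of strata |
|---|---|---|
| Empirical likelihood, unit weights | $\pi_1<1/2$ | critical order $n^{\alpha/2-1}(\log n)^{-\alpha/2}$ |
| Empirical likelihood, unit weights | $\pi_1=1/2$ | critical order $n^{\alpha-2}$ |
| Empirical likelihood, unit weights | $\pi_1>1/2$ | recovery if $\log m=o(n^{1-2/\alpha})$ |
| Empirical likelihood, adaptive weights | any | recovery if $m=o(n^{\alpha-1})$ |
| Least squares | any | critical order $n^{\alpha-1}$ |

The third row follows from (4), because $W$ is bounded and $nu^\alpha\to0$.

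**Example 2** Light tails do not remove the loss. For $c\ge3$ equal Gaussian clusters with a common variance, Corollary 2 places the transition at
$$
\log m=\frac{\sqrt n}{2(c-2)} .
$$
Nong and Ng (2021) simulate four equal clusters with means $3,5,7,9$. With unit weights, the transition for this design is at $\log m=(3n/16)^{1/3}$ for chi-square data, and at $\log m=\{9n/(8v)\}^{1/3}$ for gamma data with variance $v$. In all these cases least squares succeeds whenever $\log m=o(n)$. These statements are asymptotic and are not a reanalysis of the simulation tables.

## 5 Conclusion

With unit weights, regularized empirical likelihood is not uniformly more robust than least squares. It can handle far more strata when the heavy tails point away from the median or belong to the cluster containing it. It handles far fewer when a heavy tail of another cluster points toward the median. Adaptive weights were proposed to reduce bias, but under Pareto-type tails they also restore the whole range of least squares.

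The limiting probability in the critical range of Theorem 3 remains open. So do necessary conditions for adaptive weights and the case of a growing number of clusters.

## Appendix: Proofs of main theorems

### A.1 Notation

"With probability going to one" is abbreviated to w.h.p. The *mirror image* of a statement is obtained by changing the sign of all observations. Put $d_s=(a_{s-1}+a_s)/2$, so that $a_s=d_s-\pi_s$ and $a_{s-1}=d_s+\pi_s$. The score and tilted mean of stratum $i$ are $g_i$ and $T_i$. Lemmas 1–5 are in Section A.6.

For Theorems 3 and 4 we use two bounds. Let $Y_1,\dots,Y_n$ be independent and centered, with $\sum EY_k^2\le V$. The inequality of Fuk and Nagaev (1971) states that, for $x,q>0$,
$$
P\Big(\sum Y_k\ge x\Big)\le\sum P(Y_k\ge x/q)+e^q\Big(1+\frac{x^2}{qV}\Big)^{-q}. \tag{5}
$$
If the $Y_k$ have a fixed common distribution and $x/\sqrt n\to\infty$, then
$$
P\Big(\sum Y_k>x\Big)\ge(1-o(1))\,nP(Y_1>2x). \tag{6}
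$$
This follows from the Bonferroni and Chebyshev inequalities, applied to the events $\{Y_k>2x,\ |\sum_{l\ne k}Y_l|<x\}$.

### A.2 Proof of Theorem 1

(i) Let $s$ attain $\rho$. By Lemma 1(b), $\mathcal R(\tau)$ implies
$$
T_i(\tau a_s)<T_j(\tau a_{s-1})\quad\text{for all }i,j\in C_s .
$$
Apply Lemma 4 with $x=1-\epsilon/2$, $R=1/\rho$ and $\delta=\epsilon\sigma_s/2$. W.h.p. there are $i,j\in C_s$ such that, for all $\tau\le\tau_*$,
$$
T_i(\tau a_s)-T_j(\tau a_{s-1})\ge2(1-\epsilon)\sigma_su-2\pi_s\sigma_s^2\tau .
$$
The right side is nonnegative when $\tau\le(1-\epsilon)\tau_*$, so $\mathcal R(\tau)$ fails.

(ii) We may assume $c\ge2$. By Markov's inequality, w.h.p. each $C_s$ has fewer than $m_s(1-\pi_s)$ strata with $|\bar x_i-\nu_s|>1$. This event does not involve $\tau$, and we work on it.

Suppose that $\tau$ produces no pair of the stated kind. By Lemma 1(b), the scores $g_j(\hat\mu_j)$, $j\in C_c$, exceed $-\tau$ and have average $-\tau(1-\pi_c)$. At least $m_c(1-\pi_c)$ of them are therefore negative, and those strata have $\hat\mu_j<\bar x_j$. Hence some $j\in C_c$ has $\hat\mu_j<\nu_c+1$. It follows that $\hat\mu_i<\nu_c+1$ for every $i\notin C_c$.

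If $a_s>0$ and $i\in C_s$, Lemma 1(b) and (3) now give
$$
\nu_c+1>\hat\mu_i>T_i(\tau a_s)>\max_kx_{ik}-\frac1{\tau a_s}.
$$
Thus $\tau(a_sM_s^+-K)<1$ with $K=\nu_c-\nu_1+1$. Together with the mirror image, this gives $\tau(W-K)<1$.

(iii) By (A4), it suffices to work on the event $\mathcal E$ that $\tau W\le1-\epsilon$ and, if some $a_s=0$, that $\tau(M_s^++M_{s+1}^-)\le b_0$. Here $b_0$ is an arbitrary positive constant.

Fix $s$. If $a_s\ge0$, then $\mathcal E$ implies $\tau M_s^+\le b$ for a constant $b$ with $a_sb<1$. Choose $\gamma>0$ so small that:

- $(a_s+\gamma)b<1$ if $a_s\ge0$, and $a_s+\gamma<0$ if $a_s<0$;
- the mirror images of these conditions hold for $a_{s-1}$;
- $(1+\epsilon)(\pi_s-2\gamma)>\pi_s$.

Put $I=\nu_s+\tau\sigma_s^2[d_s-\gamma,d_s+\gamma]$. Apply Lemma 2 with $t=\tau$, $a=a_s+\gamma$ and $y=\sigma_s^2(\pi_s-2\gamma)$. Then $a\sigma_s^2+y=\sigma_s^2(d_s-\gamma)$, and
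$$
\frac{n\tau^2y^2}{2\sigma_s^2}\ge\frac{(1+\epsilon)^2(\pi_s-2\gamma)^2}{\pi_s^2}\log m ,
$$
where the coefficient of $\log m$ exceeds one. A union bound and the mirror image show that, w.h.p. on $\mathcal E$,
$$
|g_i(\theta)-\tau d_s|\le\tau(\pi_s-\gamma)\qquad\text{for all }\theta\in I,\ i\in C_s. \tag{7}
$$
Lemma 5 then provides $\theta_s\in I$ for which $z_i=g_i(\theta_s)-\tau d_s$ satisfies $\sum_{C_s}z_i=0$ and $\sum_{C_s}|z_i|\le\gamma^2m\tau$.

It remains to check, for every $S\subset C_s$, that
$$
\sum_{i\in S}z_i\le\tau|S|(m_s-|S|)/m. \tag{8}
$$
If $|S|\le\gamma m$, this follows from (7). If $m_s-|S|\le\gamma m$, it follows from (7) applied to the complement of $S$, because the $z_i$ sum to zero. Otherwise the right side of (8) is at least $\gamma^2m\tau$.

Since $\tau\to0$, we have $\theta_1<\dots<\theta_c$ for large $n$. Lemma 1(a) gives $\mathcal R(\tau)$. □

*Proof of Remark 1.* Suppose that the partition is correct, with fitted values $\theta_s$ in some order. The argument for (ii), with the clusters relabelled in the fitted order, shows that w.h.p. all $\theta_s$ lie in $(\nu_1-1,\nu_c+1)$.

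If $\nu_s<\nu_t$ and $\theta_s>\theta_t$, the interval $[\theta_t-\nu_t,\theta_s-\nu_s]$ contains a point $y$ of the finite set $\Delta\mathbb Z\cap[-K,K]$. By Lemma 1(b), for all $i\in C_s$ and $j\in C_t$,
$$
g_i(\nu_s+y)\le g_i(\theta_s)<g_j(\theta_t)\le g_j(\nu_t+y).
$$
For fixed $y$, the $m_s+m_t$ outer variables are independent and identically distributed. This separation therefore has probability at most $\binom{m_s+m_t}{m_s}^{-1}\to0$. □

### A.3 Proofs of the corollaries

In Corollary 1 we have $mnu^\alpha\to z$. By independence and (P), for each $y>0$,
$$
P(\tau_*W\le y)=\exp\{-mn(\Gamma+o(1))(\tau_*/y)^\alpha\}\to\exp\{-\Gamma z/(\rho y)^\alpha\}.
$$
If $z<\infty$, then $nu^\alpha\to0$ and $mnu^\alpha=O(1)$, which give (A3) and (A4) for $\tau=u$. Let $\epsilon\to0$ in (4). If $z=\infty$, the upper bound in (4) suffices.

In Corollary 2, condition (E) gives $M_s^\pm/(\log mn)^{1/\beta}\to(B_s^\pm)^{-1/\beta}$ in probability. Hence $\tau_*W\to(z/z_*)^{(2+\beta)/(2\beta)}$ in probability. If $z<\infty$, then $u=O(n^{-1/(2+\beta)})$ and $u(\log mn)^{1/\beta}=O(1)$, which give (A3) and (A4). Apply (4). □

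### A.4 Proof of Theorem 2

At the minimizing $y$ in the definition of $L_i$, the two scores are opposite. Hence the inverse of $L_i'$ is
$$
T_i(g)=\nu_s+T^{\xi}(g)+T^{\xi'}(g),
$$
where the last two terms are the independent tilted means of the two error samples. Denote the two variances by $v$ and $v'$, so that $\sigma_s^2=v+v'$.

Lemma 1 is unchanged. Lemma 3 applies to each summand, and Lemma 5 follows as before. In Lemma 4, tilt both samples with the same $h=x/\sigma_s$. The shifts add up to $h(v+v')u=x\sigma_su$, and the leading exponents add up to $h^2(v+v')=x^2$.

For Lemma 2, put $Y=T^\xi(at)/t-av$ and $Y'=T^{\xi'}(at)/t-av'$, and fix an integer $J$. If $Y+Y'\ge y$, then for some $0\le j<J$,
$$
Y_+\ge jy/J\quad\text{and}\quad Y'_+\ge(J-1-j)y/J .
$$
Apply Lemma 2 to each event whose threshold is positive. Independence and the inequality $y_1^2/v+y_2^2/v'\ge(y_1+y_2)^2/\sigma_s^2$ give the required bound with $y(1-1/J)$ in place of $y$. Then let $J\to\infty$. Parts (i) and (iii) now follow as in Section A.2.

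For part (ii), replace (3) by
$$
T_i(g)>\nu_s+\max_k\xi_{ik}+\bar\xi_i'-1/g\qquad(g>0),
$$
and by the same inequality with $\xi$ and $\xi'$ exchanged. Apply it to the stratum of $C_s$ containing the largest $\xi_{ik}$. The choice of this stratum is independent of $\xi'$, so its $\bar\xi'_i$ exceeds $-1$ w.h.p. The proof goes through with $K$ increased by one. □

### A.5 Proofs of Theorems 3 and 4

*Theorem 3, sufficiency.* Put
$$
\kappa=\max\{(m/n^{\alpha-2})^{1/(2\alpha)},\ 1/\log n\},\qquad\tau=\kappa n^{-1/\alpha}.
$$
Then $\kappa\to0$, $\tau/u\to\infty$ and $mn(n\tau)^{-\alpha}\to0$, and (A3) holds. By symmetry it suffices to treat $C_1$. Take $\nu_1=0$, $\sigma=\sigma_1$, $\gamma=1/16$ and $I=\tau\sigma^2[\frac12-\gamma,\frac12+\gamma]$. The mirror image of Lemma 2 shows that w.h.p. $g_i\le\tau(1-\gamma)$ on $I$ for all $i\in C_1$.

For a lower bound, let $\theta=\min I$, $Z_i=\max_k(\xi_{ik})_+$ and $q_i=\min\{\gamma\tau,1/(2Z_i)\}$. For $\zeta=\xi_{ik}-\theta$ we have $1-q_i\zeta\ge1/2$, and therefore
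$$
\frac{\zeta}{1-q_i\zeta}\le f(\zeta):=\zeta+\min(2\gamma\tau\zeta^2,|\zeta|).
$$
Here $|f(\zeta)|\le2|\zeta|$, and $Ef(\zeta)\le-\tau\sigma^2/4$ for large $n$. By (5) with $q$ large,
$$
P\Big\{\sum_kf(\xi_{ik}-\theta)\ge0\Big\}=O\{n(n\tau)^{-\alpha}+(n\tau^2)^{-q}\}=o(1/m).
$$
By (2), w.h.p. $g_i\ge q_i$ on $I$ for all $i\in C_1$.

Next let $1\le r\le\gamma m/2$. If the $r$-th smallest $q_i$ is below $2\tau r/m$, then at least $r$ strata have $Z_i>m/(4\tau r)$. Each stratum does so with probability at most $Cn(\tau r/m)^\alpha\le C\kappa^\alpha r/m$, for a constant $C$. The probability that this happens for some $r$ is thus at most
$$
\sum_r\binom mr(C\kappa^\alpha r/m)^r\le\sum_{r\ge1}(eC\kappa^\alpha)^r\to0 .
$$
So w.h.p., for every $r\le\gamma m/2$, any $r$ of the scores sum to at least $\tau r^2/m$ on $I$.

Take $\theta_1$ from Lemma 5 with $\delta=\gamma^2/4$, and put $z_i=g_i(\theta_1)-\tau/2$. If $|S|\le\gamma m/2$, then (8) follows from $z_i\le\tau(\frac12-\gamma)$. If the complement of $S$ in $C_1$ has size $r\le\gamma m/2$, then
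$$
\sum_Sz_i\le\tau r/2-\tau r^2/m ,
$$
which is (8). For the remaining sets, (8) follows from $\sum|z_i|\le\gamma^2m\tau/4$. Lemma 1(a) gives $\mathcal R(\tau)$.

*Theorem 3, necessity.* By symmetry assume $A_1^+>0$. Take $\nu_1=0$ and $t=n^{-1/\alpha}$. Suppose that $\mathcal R(\tau)$ holds, with fitted values $\theta_1<\theta_2$. None of the high-probability events below depends on $\tau$.

By Lemma 1(b), the scores in $C_2$ are negative, so w.h.p. $\theta_1<\nu_2+1$. The scores in $C_1$ lie in $(0,\tau)$ and have average $\tau/2$. At least one third of them are therefore at least $\tau/4$.

Choose $b>0$ with $\exp(-A_1^+b^{-\alpha})<1/4$. W.h.p. more than two thirds of the strata in $C_1$ have an observation above $b/t$. Some stratum has both properties, and (3) gives $\nu_2+1>b/t-4/\tau$. Hence $\tau\le Rt$ for a constant $R$.

By (P) and $nt^2\to\infty$, a given stratum satisfies the hypotheses of Lemma 3, with $\delta=1$, with probability bounded away from zero. W.h.p. some $j\in C_1$ satisfies them. Then, for a constant $R'$,
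$$
\max_{i\in C_1}\bar x_i<\theta_1<T_j(\tau)\le T_j(Rt)\le R't .
$$
But (6) shows that $P(\bar x_i>R't)$ is at least a constant multiple of $n^{2-\alpha}$. If $m/n^{\alpha-2}\to\infty$, the last display fails w.h.p. □

*Theorem 4.* (i) Let $\theta_s$ be the average of the $\bar x_i$ over $C_s$, plus $\tau d_s$. Then $\sum_{C_s}z_i=0$ and $|z_i|\le2D$. Since $d_s-d_{s+1}\le1$, the $\theta_s$ are correctly ordered w.h.p. The right side of (8) is at least $\tau\pi_s\min(|S|,m_s-|S|)/2$, so (8) holds once $4D\le\tau\pi_s$.

(ii) Fix $s$. Since $D\to0$, the quantities $p_i$ of Lemma 1 converge in probability, uniformly over $i\in C_s$, to
$$
d=\sum_{t\ne s}\pi_t\frac{\operatorname{sgn}(\nu_t-\nu_s)}{(\nu_t-\nu_s)^2}.
$$
Let $I=\nu_s+\tau\sigma_s^2[d-1,d+1]$ and $R=|d|+1+2/\sigma_s$. Apply Lemma 2 and its mirror image with $a=-R$ and $y=2\sigma_s$. Since $\tau\ge u$, w.h.p. $|g_i|\le R\tau$ on $I$ for all $i\in C_s$.

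Lemma 5 provides $\theta_s\in I$ with $\sum_{C_s}z_i=0$, and w.h.p. $|z_i|\le2R\tau$. Weights within a cluster are at least $(2D)^{-2}$. Writing $r=\min(|S|,m_s-|S|)$, the left side of (9) is at most $2R\tau r$, and the right side is at least $\tau\pi_sr/(8D^2)$. Thus (9) holds w.h.p.

(iii) By (5), $P(D>\delta)=O(mn^{1-\alpha})$ for each $\delta>0$. If $m=o(n^{\alpha-1})$, then also $nu^\alpha\to0$, which gives (A3).

For the converse, suppose by symmetry that $A_s^+>0$ for some $s<c$. By (6), w.h.p. some $i\in C_s$ and $j\in C_c$ have $\bar x_i>\nu_c+1>\bar x_j$. Least squares then has $\hat\mu_i\ge\hat\mu_j$ for every $\tau$. Otherwise, exchanging the two fitted values would reduce the loss and leave the penalty unchanged. □

### A.6 Technical lemmas

**Lemma 1** (a) *Let $\theta_1<\dots<\theta_c$, with $g_i(\theta_s)$ finite for $i\in C_s$. For such $i$ put*
$$
p_i=\frac1m\sum_{j\notin C_s}w_{ij}\operatorname{sgn}(\mu_j^0-\mu_i^0),\qquad z_i=g_i(\theta_s)-\tau p_i .
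$$
*The vector equal to $\theta_s$ on $C_s$ minimizes (1) if, for each $s$, $\sum_{C_s}z_i=0$ and*
$$
\sum_{i\in S}z_i\le\frac\tau m\sum_{i\in S}\sum_{j\in C_s\setminus S}w_{ij}\qquad\text{for all }S\subset C_s. \tag{9}
$$
*For unit weights, $p_i=d_s$ and (9) is (8).*

(b) *With unit weights, suppose that $\hat\mu_i<\hat\mu_j$ whenever $\mu_i^0<\mu_j^0$. Then the scores $g_i(\hat\mu_i)$, $i\in C_s$, lie in $(\tau a_s,\tau a_{s-1})$ and have average $\tau d_s$.*

*Proof* (a) The directional derivative of (1) in a direction $v$ is the sum over $s$ of
$$
\sum_{i\in C_s}z_iv_i+\frac\tau m\sum_{i<j\in C_s}w_{ij}|v_i-v_j| .
$$
This equals the integral over $y\in\mathbb R$ of the right side of (9) minus its left side, with $S=\{i\in C_s:v_i\le y\}$. It is nonnegative, and (1) is convex.

(b) Let $r=\#\{j:\hat\mu_j\le\hat\mu_i\}$, so that $r\le m_1+\dots+m_s$. Increasing $\mu_i$ cannot decrease (1). Hence
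$$
g_i(\hat\mu_i)\ge\tau(m-2r+1)/m>\tau a_s .
$$
The upper bound is the mirror image. Differentiating (1) along a common shift of $C_s$ gives the average. □

In Lemmas 2 and 3, $T$ is the tilted mean of $\xi_1,\dots,\xi_n$. We use the following expansion. Let $\xi$ have mean zero and variance $\sigma^2$, and let $H$ be bounded and measurable with $H(v)=H_0+H_1v+H_2v^2+o(v^2)$ as $v\to0$. If $t,\theta\to0$, then
$$
EH\{t(\xi-\theta)\}=H_0-H_1t\theta+H_2\sigma^2t^2+o(t^2). \tag{10}
$$
Indeed, the remainder of $H$ is $v^2$ times a bounded function that tends to zero at the origin, so dominated convergence applies.

**Lemma 2** *Let the $\xi_k$ be independent copies of $\xi$. Fix $a\in\mathbb R$ and $y>0$, let $t\downarrow0$, and put $\mathcal B=\{T(at)\ge(a\sigma^2+y)t\}$. If $a<0$, then*
$$
P(\mathcal B)\le\exp\{-(1-o(1))\,nt^2y^2/(2\sigma^2)\}.
$$
*If $a\ge0$, the same bound holds for $\mathcal B\cap\{t\max_k\xi_k\le b\}$, for every fixed $b>0$ with $ab<1$.*

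*Proof* Put $\theta=(a\sigma^2+y)t$ and $v_k=t(\xi_k-\theta)$. If $a<0$, let $U=\{v:1-av>0\}$. On $\mathcal B$ all $v_k$ lie in $U$, because $(T(at),at)$ is admissible and $\theta\le T(at)$. If $a\ge0$, let $U=(-\infty,b']$, where $b'>b$ and $ab'<1$. On the stated event, all $v_k$ lie in $U$ for large $n$.

In both cases $(\theta,at)$ is admissible, and (2) gives $\sum_kv_k/(1-av_k)\ge0$. With $h=y/\sigma^2$, define the bounded function
$$
H(v)=\exp\{hv/(1-av)\}\,\mathbf 1\{v\in U\}.
$$
The event implies $\prod_kH(v_k)\ge1$. By (10),
$$
EH(v_1)=1-ht\theta+(ha+h^2/2)\sigma^2t^2+o(t^2)=1-\frac{t^2y^2}{2\sigma^2}+o(t^2).
$$
Markov's inequality completes the proof. □

**Lemma 3** *Given $\sigma,R,\delta>0$, the following holds for all sufficiently small $\eta>0$. If*
$$
0<t\le\eta,\qquad t\max_k|\xi_k|\le\eta,\qquad|\bar\xi|\le Rt,\qquad\Big|\frac1n\sum_k\xi_k^2-\sigma^2\Big|\le\eta,
$$
*then $|T(at)-\bar\xi-a\sigma^2t|\le\delta t$ for all $|a|\le R$.*

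*Proof* At $\theta=\bar\xi+(a\sigma^2\pm\delta)t$, all denominators equal $1+O(\eta)$. Therefore
$$
\Psi(\theta,at)=\theta-\bar\xi-\frac{at}n\sum_k\frac{(\theta-\xi_k)^2}{1+at(\theta-\xi_k)}=\pm\delta t+O(\eta t).
$$
The implied constants depend only on $\sigma$, $R$ and $\delta$. Apply (2). □

**Lemma 4** *Fix $s$, $x\in(0,1)$ and $R,\delta>0$. For each choice of sign, w.h.p. some $i\in C_s$ satisfies*
$$
\sup_{|a|\le R}|T_i(au)-\nu_s-(a\sigma_s^2\pm x\sigma_s)u|\le\delta u .
$$

*Proof* Consider the plus sign and write $\sigma=\sigma_s$ and $h=x/\sigma$. We may assume $R\ge\sigma+1$. Choose $\eta<\min(1,\delta/2)$ so small that Lemma 3 holds with $\delta/2$ and that $x^2+2h\eta<1$. Let $\mathcal G$ be the event that
$$
u\max_k|\xi_k|\le\eta,\qquad|\bar\xi-x\sigma u|\le\eta u,\qquad\Big|\frac1n\sum_k\xi_k^2-\sigma^2\Big|\le\eta .
$$
By Lemma 3, it suffices to prove $mP(\mathcal G)\to\infty$.

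Let $Q$ have density $\phi^{-1}e^{hu\xi}\mathbf 1\{u|\xi|\le\eta\}$ with respect to the error distribution, where $\phi$ is the normalizing constant. By (10),
$$
\phi=1+x^2u^2/2+o(u^2),\qquad E_Q\xi=x\sigma u+o(u),\qquad E_Q\xi^2\to\sigma^2 .
$$
The densities are uniformly bounded, so $\xi^2$ is uniformly integrable under these measures. The weak law of large numbers, together with Chebyshev's inequality and $nu^2\to\infty$, gives $Q^n(\mathcal G)\to1$. Consequently
$$
P(\mathcal G)\ge\phi^ne^{-hnu^2(x\sigma+\eta)}Q^n(\mathcal G)=m^{-x^2-2h\eta+o(1)} .
$$
The minus sign is the mirror image. □

**Lemma 5** *Let $\tau\to0$ satisfy $n\tau^2\to\infty$ and (A3). Fix $s$, $d\in\mathbb R$ and $\gamma,\delta,R>0$, and put $I=\nu_s+\tau\sigma_s^2[d-\gamma,d+\gamma]$. Suppose that $\max_{C_s}|p_i-d|\to0$ in probability. Then, w.h.p. on the event that $|g_i|\le R\tau$ on $I$ for all $i\in C_s$, there is $\theta_s\in I$ such that $z_i=g_i(\theta_s)-\tau p_i$ satisfies*
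$$
\sum_{C_s}z_i=0,\qquad\sum_{C_s}|z_i|\le\delta m\tau .
$$

*Proof* By (A3) and Lemma 3, $T_i(a\tau)=\nu_s+a\sigma_s^2\tau+o_p(\tau)$ for each $a$. By monotonicity, $g_i(\nu_s+a\sigma_s^2\tau)/\tau\to a$ in probability.

Let $\delta'=\min(\gamma,\delta/2)$ and $\theta^\pm=\nu_s+\tau\sigma_s^2(d\pm\delta')$. On the stated event, the identically distributed variables $|g_i(\theta^\pm)/\tau-(d\pm\delta')|$ are bounded by a constant. Truncating at that constant and using Markov's inequality shows that their average over $C_s$ is $o_p(1)$ on this event.

Hence $\sum_{C_s}\{g_i(\theta)-\tau p_i\}$ changes sign between $\theta^-$ and $\theta^+$, and has a root $\theta_s$ there. Since $g_i(\theta^-)\le g_i(\theta_s)\le g_i(\theta^+)$, we obtain $\sum_{C_s}|z_i|\le m_s\tau\{\delta'+o_p(1)\}$. □
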